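\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ab}{\alpha_{\mathrm{blind}}}

\begin{document}
\title{\textbf{Optimal Independent Byzantine Attacks on Distributed Bayesian Detection with General Reports and Side Information}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study binary Bayesian detection in a parallel network in which a fraction of the nodes is Byzantine. Kailkhura, Han, Brahma and Varshney found the attack that minimizes the Chernoff information when each node reports one bit and a Byzantine acts on that bit alone. We solve the problem for any report alphabet and any private information at the Byzantines. We assume conditionally i.i.d.\ data, mutually absolutely continuous honest report distributions, Byzantines that act independently, and a fusion center (FC) that knows their strategies but not their identities. When nodes are compromised independently and cannot blind the FC, every attack is dominated, for all network sizes and priors, by a member of an explicit one-parameter family. In this family a Byzantine makes one likelihood ratio test and then draws its report from a water-filling distribution that favors the rejected hypothesis. We determine the optimal threshold and the minimum Chernoff information. We also obtain the exact worst-case error exponent and an optimal attack when the number of Byzantines is fixed. In that model, always flipping the local decision can be strictly suboptimal even for one-bit reports.
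\end{abstract}

\section{Introduction}
In a distributed detection system, nodes summarize their observations and a fusion center (FC) combines the summaries to choose between two hypotheses. A compromised, or Byzantine, node may replace its summary with a false one. The damage it can cause depends on the messages that it can send and on what it knows about the true hypothesis.

Optimal attacks are known in two settings. In the first, the Byzantines know the true hypothesis. This is the contamination model of Huber~\cite{Huber}, whose least favorable pair has a clipped likelihood ratio. Marano, Matta and Tong~\cite{Marano} obtained the optimal attack for the Neyman--Pearson exponent in this setting by water-filling. In the second setting, the Byzantines do not know the hypothesis and the reports are binary~\cite{Rawat,KHBV,KHBV2}. Kailkhura, Han, Brahma and Varshney~\cite[Theorem~1]{KHBV} proved that, when the Byzantine fraction $\alpha$ is below $1/2$, always flipping the local decision minimizes the Chernoff information. They treated finite networks in~\cite{KHBV2}.

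For larger alphabets and Byzantines that do not know the hypothesis, the results that we know are partial. The effort needed to blind the FC was studied in~\cite{Nadendla,CHLV,Lin}. Below the blinding fraction, \cite{Nadendla} optimizes over a one-parameter class of symmetric channels. A related model fixes the number of Byzantines instead of compromising each node independently. For this model, Chen and Wang~\cite{ChenWang} found the error exponents of given distributions on a finite alphabet, and expressed the worst Neyman--Pearson exponent under hypothesis-aware Byzantines as a minimization over distributions. Abrardo \emph{et al.}~\cite{Abrardo1,Abrardo2} observed in simulations that always flipping may be suboptimal in this model when each node sends several reports.

This paper addresses three questions.
\begin{itemize}
\item Which attack is best when reports have an arbitrary alphabet and each Byzantine has only noisy evidence about the hypothesis?
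\item What error exponent does the FC retain against that attack?
\item How do the answers change when the number of Byzantines is fixed?
\end{itemize}
We answer them for conditionally i.i.d.\ data, mutually absolutely continuous honest report distributions, independently acting Byzantines, and an FC that knows their strategies.

The closest works are~\cite{KHBV} and~\cite{Huber}. The flipping attack of the former and the least favorable pair of the latter are special cases of Theorem~\ref{th1}. We borrow clipping and water-filling from~\cite{Huber,Marano}. The difficulty absent from those papers is that one channel must generate the false reports under both hypotheses, so the two contaminating distributions cannot be chosen separately. As a result, there is in general no attack that is least favorable for all criteria (Corollary~\ref{cor}). Our main tool is Lemma~\ref{reduce}, which reduces an arbitrary attack to a single binary decision. Theorem~\ref{th2} treats a fixed number of Byzantines, with strategies that may differ from node to node.

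\section{Distributed Detection with Partially Informed Byzantines}
\label{model}
Hypotheses $H_0$ and $H_1$ have priors $P_0,P_1>0$, and $N$ nodes report to the FC over error-free links. Fix $0<\alpha<1$. The Byzantine set is hidden from the FC and is independent of the hypothesis and the data. We consider two distributions for it.
\begin{itemize}
\item \emph{Independent compromise:} each node is Byzantine with probability $\alpha$, independently of the others. This is the model analyzed in~\cite{KHBV}.
\item \emph{Fixed number:} the set is uniform among the sets of size $n$, where $n/N\to\alpha$.
\end{itemize}
The first model is in force unless the second is named.

\subsection{Operation of the Nodes}
If node $i$ is honest, it sends $u_i=v_i$, where $v_i$ has distribution $Q_k$ under $H_k$ on an arbitrary measurable space. We assume that $Q_0\ne Q_1$ are mutually absolutely continuous. We fix a version of $L=dQ_1/dQ_0$ with values in $(0,\infty)$ and write $\E_0$ for expectation under $Q_0$.

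If node $i$ is Byzantine, it sees a variable $z_i$ with distribution $B_k$ under $H_k$. It then draws $u_i$ from a Markov kernel $W_i(\cdot|z_i)$, called its \emph{attack}, using private randomness. The pairs $(v_i,z_i)$ are i.i.d.\ given the hypothesis, and $B_0,B_1$ are arbitrary. For example, $z_i$ may be $v_i$, the unquantized observation, or the hypothesis itself. Under attack $W$, a report has distribution
\begin{equation}
R_k=(1-\alpha)Q_k+\alpha B_kW,\qquad k=0,1.
\end{equation}
Let $\Delta_Q$ and $\Delta_B$ be the total variation distances of the pairs $(Q_0,Q_1)$ and $(B_0,B_1)$, and put
\begin{equation}
\ab=\frac{\Delta_Q}{\Delta_Q+\Delta_B}.
\end{equation}

Let $\beta_k$ be the density of $B_k$ with respect to $\nu=B_0+B_1$, with $\beta_0+\beta_1\equiv1$, and let $\Lambda=\beta_1/\beta_0\in[0,\infty]$. A \emph{test} $\phi(z)\in[0,1]$ will be the probability that a Byzantine pushes the FC toward $H_1$. Its operating point is
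\begin{equation}
x=\int\phi\,dB_0,\qquad y=\int(1-\phi)\,dB_1 .
\end{equation}
These are the probabilities of pushing toward the false hypothesis under $H_0$ and $H_1$. We say that $\phi$ \emph{has threshold} $\tau$ if, $\nu$-almost everywhere, $\phi=1$ on $\{\Lambda<\tau\}$ and $\phi=0$ on $\{\Lambda>\tau\}$.

We use the following facts from Neyman--Pearson theory~\cite[Sec.~3.2]{LR}. The operating points form a compact convex set. For each $x\in[0,1]$, the largest possible $y$, denoted by $\rho(x)$, is attained by a threshold test $\phi_x$. The function $\rho$ is continuous and concave, with
\[
\rho(0)=1,\qquad x+\rho(x)\ge1,\qquad \max_x\,[x+\rho(x)]=1+\Delta_B .
\]
Finally, since $\tau x+y=1+\int(\tau\beta_0-\beta_1)\phi\,d\nu$, a test maximizes $\tau x+y$ for a given $\tau\in(0,\infty)$ if and only if it has threshold $\tau$.

The \emph{threshold attack} $(x,G^+,G^-)$ draws the report from a distribution $G^+$ with probability $\phi_x(z)$, and from $G^-$ otherwise. With $y=\rho(x)$, it gives
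\begin{equation}
\label{mix}
B_0W=xG^++(1-x)G^-,\qquad B_1W=(1-y)G^++yG^- .
\end{equation}

\subsection{Performance Criterion}
The FC knows the model and the attacks and uses the Bayes rule, whose error probability is $P_E$. Under independent compromise with a common attack $W$, Chernoff's theorem~\cite{Chernoff} gives $-N^{-1}\ln P_E\to C(W)$, where
\begin{equation}
\label{chernoff}
C(W)=\sup_{0<t<1}\,[-\ln K_t(W)],\qquad K_t(W)=\int (dR_0)^{1-t}(dR_1)^t .
\end{equation}
The attacker seeks to minimize $C(W)$.

A finer description of an attack is its \emph{overlap function}
\begin{equation}
\label{overlap}
m_W(\lambda)=\int\min(\lambda\,dR_0,dR_1)=\min_{\mathcal A}\,[\lambda R_0(\mathcal A)+R_1(\mathcal A^c)],\qquad\lambda>0 .
\end{equation}
It is continuous and at most $\min(\lambda,1)$. Pointwise comparison of overlap functions is Blackwell's comparison of binary experiments~\cite{Blackwell}. For $r,s\ge0$, direct integration gives $t(1-t)\int_0^\infty\lambda^{t-2}\min(\lambda r,s)\,d\lambda=r^{1-t}s^t$. This yields the standard representation (see~\cite{LV})
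\begin{equation}
\label{rep}
K_t(W)=t(1-t)\int_0^\infty\lambda^{t-2}m_W(\lambda)\,d\lambda .
\end{equation}

\section{Closed Form Expression for the Water-Filling Attacks}
This section constructs the family of attacks that will contain the optimum. For $x\in[0,1]$, let
\begin{equation}
\ell_x(\lambda)=(1-\alpha)\E_0\min(\lambda,L)+\alpha[\lambda x+\rho(x)],\qquad
m_x(\lambda)=\min\{\lambda,1,\ell_x(\lambda)\}.
\end{equation}
For $a\le b$, let $c_{a,b}=\min\{b,\max\{a,L\}\}$ be the clipped likelihood ratio. Whenever the denominators are positive, define
\begin{equation}
\label{G}
dG_b^+=\frac{(L-b)^+}{\E_0(L-b)^+}\,dQ_0,\qquad dG_a^-=\frac{(a-L)^+}{\E_0(a-L)^+}\,dQ_0 .
\end{equation}

\begin{lemma}
\label{fill}
Let $\alpha<\ab$, $x\in[0,1]$ and $y=\rho(x)$. The set $\{\lambda>0:\ell_x(\lambda)<\min(\lambda,1)\}$ is an interval $(a,b)$ with $\operatorname{ess\,inf}L\le a<1<b\le\operatorname{ess\,sup}L$. If $x>0$, then $b<\infty$ and
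\begin{equation}
\label{b}
(1-\alpha)\E_0(L-b)^+=\alpha(bx+y-1)>0 .
\end{equation}
If $y>0$, then $a>0$ and
\begin{equation}
\label{a}
(1-\alpha)\E_0(a-L)^+=\alpha\,(y-a(1-x))>0 .
\end{equation}
The threshold attack $W_x=(x,G_b^+,G_a^-)$ satisfies $dR_1/dR_0=c_{a,b}$ and $m_{W_x}=m_x$. (If $x=0$, then $G_b^+$ is never used and need not be defined. The same holds for $G_a^-$ if $y=0$.)
\end{lemma}
\begin{proof}
We have
\begin{align*}
1-\ell_x(\lambda)&=(1-\alpha)\E_0(L-\lambda)^+-\alpha(\lambda x+y-1),\\
\lambda-\ell_x(\lambda)&=(1-\alpha)\E_0(\lambda-L)^+-\alpha(y-\lambda(1-x)).
\end{align*}
Both functions are continuous. The first is nonincreasing and the second is nondecreasing. At $\lambda=1$, both equal $(1-\alpha)\Delta_Q-\alpha(x+y-1)$, which is positive because $\alpha<\ab$. Hence the set is an interval $(a,b)$ containing $1$.

If $x>0$, the first function decreases strictly to $-\infty$, and $b$ is its zero. This gives \eqref{b}, where positivity follows from $b>1$ and $x+y\ge1$. If $x=0$, then $y=1$ and $b=\operatorname{ess\,sup}L$. If $y>0$, the second function tends to $-\alpha y$ as $\lambda\downarrow0$, so it vanishes at $a>0$. This gives \eqref{a}, since $y-a(1-x)\ge(1-a)y>0$. If $y=0$, then $x=1$ and $a=\operatorname{ess\,inf}L$. Since \eqref{a} implies $Q_0(L<a)>0$, we also obtain
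\begin{equation}
\label{strict}
\ell_x(\lambda)>1\ \text{ for }\lambda>b\ \text{ if }x>0,\qquad
\ell_x(\lambda)>\lambda\ \text{ for }\lambda<a\ \text{ if }y>0 .
\end{equation}

By \eqref{mix} and \eqref{b}, on $\{L>b\}$,
\[
dR_1-b\,dR_0=(1-\alpha)(L-b)\,dQ_0-\alpha(bx+y-1)\,dG_b^+=0 .
\]
In the same way, \eqref{a} gives $dR_1=a\,dR_0$ on $\{L<a\}$. These two sets are null when $x=0$ and $y=0$, respectively. On the remaining set, $R_k=(1-\alpha)Q_k$. Thus $dR_1/dR_0=c_{a,b}$.

It follows that the overlap is $\lambda$ for $\lambda\le a$ and $1$ for $\lambda\ge b$. For $a<\lambda<b$, the set $\{L>\lambda\}$ attains the minimum in \eqref{overlap}. It carries all of $G_b^+$ and none of $G_a^-$, so the overlap is $\ell_x(\lambda)$.
\end{proof}

We call $W_x$ a \emph{water-filling attack} and $a,b$ its \emph{levels}.

\section{Asymptotic Analysis of the Optimal Attack}

\subsection{Critical Fraction for Blinding the Fusion Center}
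An attack blinds the FC if $R_0=R_1$. The next lemma adapts the blinding computations of~\cite{Marano,Rawat,KHBV} to our setting (see also~\cite{CHLV,Lin}). We include it to cover every $\alpha$.

\begin{lemma}
\label{blind}
A blinding attack exists if and only if $\alpha\ge\ab$.
\end{lemma}
\begin{proof}
If $R_0=R_1$, then $(1-\alpha)(Q_1-Q_0)=\alpha(B_0W-B_1W)$. A kernel does not increase total variation, so $(1-\alpha)\Delta_Q\le\alpha\Delta_B$. Conversely, if this inequality holds, the continuity of $\rho$ gives an $x$ with $\alpha(x+\rho(x)-1)=(1-\alpha)\Delta_Q$. Since $Q_1-Q_0=\Delta_Q(G_1^+-G_1^-)$, \eqref{mix} shows that $(x,G_1^+,G_1^-)$ blinds the FC.
\end{proof}

\subsection{Minimization of the Chernoff Information}
For $0<t<1$, $0<a\le b<\infty$, $x\in[0,1]$, $y=\rho(x)$ and $c=c_{a,b}$, define
\begin{gather}
J=\E_0[(1-t)c^t+t\,c^{t-1}L],\\
M_0=xb^t+(1-x)a^t,\qquad M_1=ya^{t-1}+(1-y)b^{t-1}.
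\end{gather}
The following lemma bounds the effect of an arbitrary attack by that of a single test.

\begin{lemma}
\label{reduce}
Let $W$ be any attack.
\begin{enumerate}
\item[(a)] There is an $x\in[0,1]$ such that $m_W(\lambda)\le m_x(\lambda)$ for all $\lambda>0$.
\item[(b)] For each $(t,a,b)$ as above, there is an $x\in[0,1]$ such that $\int c^t\,d(B_0W)\le M_0$ and $\int c^{t-1}d(B_1W)\le M_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $w_z(\lambda)=W(\{L>\lambda\}\,|\,z)$ for $\lambda\in[0,\infty]$, and let
\[
\phi(z)=w_z(\Lambda(z)).
\]
Thus $\phi$ is the probability that the report favors $H_1$ more strongly than the Byzantine's own evidence does. Let $(x,y)$ be its operating point. The function $w_z$ is nonincreasing, and $\lambda\beta_0(z)-\beta_1(z)$ has the sign of $\lambda-\Lambda(z)$. Therefore, for all $z$ and $\lambda>0$,
\[
(\lambda\beta_0(z)-\beta_1(z))\,w_z(\lambda)\le(\lambda\beta_0(z)-\beta_1(z))\,\phi(z).
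\]
Taking $\mathcal A=\{L>\lambda\}$ in \eqref{overlap}, we get
\begin{align*}
m_W(\lambda)&\le(1-\alpha)\E_0\min(\lambda,L)+\alpha\Big[1+\int(\lambda\beta_0-\beta_1)\,w_z(\lambda)\,d\nu\Big]\\
&\le(1-\alpha)\E_0\min(\lambda,L)+\alpha(\lambda x+y)\ \le\ \ell_x(\lambda).
\end{align*}
Together with $m_W(\lambda)\le\min(\lambda,1)$, this proves (a).

(b) Write $\ln c(u)=\theta(u)\ln b+(1-\theta(u))\ln a$ with $\theta(u)\in[0,1]$. Convexity of the exponential gives $c^s\le\theta b^s+(1-\theta)a^s$ for every real $s$. Let $(x,y')$ be the operating point of the test $\int\theta(u)W(du|z)$. The two integrals are then at most $xb^t+(1-x)a^t$ and $y'a^{t-1}+(1-y')b^{t-1}$. The latter is nondecreasing in $y'$, and $y'\le\rho(x)$.
\end{proof}

It remains to optimize over $x$. Write $K(x,t)=K_t(W_x)$. For $0<a<b<\infty$, let
\begin{equation}
\label{tau}
\tau(t,a,b)=\frac{\int_a^b\lambda^{t-1}d\lambda}{\int_a^b\lambda^{t-2}d\lambda}
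=\frac{1-t}{t}\cdot\frac{b^t-a^t}{a^{t-1}-b^{t-1}}\ \in(a,b).
\end{equation}

\begin{lemma}
\label{saddle}
Let $\alpha<\ab$. Then $K(x,t)$ is strictly concave in $x$, and there is a point $(x^*,t^*)\in[0,1]\times(0,1)$ with
\[
K(x,t^*)\le K(x^*,t^*)\le K(x^*,t)<1\qquad\text{for all }x\in[0,1],\ t\in(0,1).
\]
The levels of $W_{x^*}$ satisfy $0<a^*<b^*<\infty$, and $\phi_{x^*}$ has threshold $\tau(t^*,a^*,b^*)$.
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{appA}.
\end{proof}

We can now state the main result. Let $\Psi(t,a,b,x)=(1-\alpha)J+\alpha[(1-t)M_0+tM_1]$ and
\begin{equation}
\label{Cstar}
C^*=-\ln\ \inf_{\substack{0<t<1\\ 0<a\le b<\infty}}\ \max_{0\le x\le1}\Psi(t,a,b,x).
\end{equation}

\begin{theorem}
\label{th1}
Consider the model of Section~\ref{model} with independent compromise. If $\alpha\ge\ab$, then $\min_WC(W)=0$. If $\alpha<\ab$, the following hold.
\begin{enumerate}
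\item[(i)] For every attack $W$, there is an $x$ such that replacing $W$ with $W_x$ at a node does not decrease $P_E$, whatever $N$, the priors and the attacks of the other nodes may be.
\item[(ii)] $\min_WC(W)=C^*>0$. Exactly one $x^*\in[0,1]$ satisfies $C(W_{x^*})=C^*$, and every optimal attack has overlap function $m_{x^*}$.
\item[(iii)] A point $x$ equals $x^*$ if and only if the levels of $W_x$ satisfy $0<a<b<\infty$ and $\phi_x$ has threshold $\tau(t,a,b)$, where $t$ attains the supremum in \eqref{chernoff} for $W_x$.
\item[(iv)] For every $N$ and all attacks $W_1,\dots,W_N$, we have $P_E\le e^{-NC^*}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The case $\alpha\ge\ab$ is Lemma~\ref{blind}, so let $\alpha<\ab$.

For (i), fix the reports of the other nodes, and let $\gamma_k$ be $P_k$ times their joint density under $H_k$. Their contribution to $P_E$ is $\int\min(\gamma_0\,dR_0,\gamma_1\,dR_1)$. This equals $\gamma_1m_W(\gamma_0/\gamma_1)$ if $\gamma_0\gamma_1>0$, and zero otherwise. Now apply Lemma~\ref{reduce}(a) and Lemma~\ref{fill}, and integrate over the other reports.

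Next, given $W$, take $x$ from Lemma~\ref{reduce}(a). By \eqref{rep} and Lemma~\ref{saddle},
\begin{equation}
\label{chain}
e^{-C(W)}\le K_{t^*}(W)\le K(x,t^*)\le K(x^*,t^*)=e^{-C(W_{x^*})}<1 .
\end{equation}
Hence $W_{x^*}$ is optimal. If $W$ is also optimal, the three weak inequalities are equalities. Strict concavity then gives $x=x^*$, and \eqref{rep} with continuity gives $m_W=m_{x^*}$. For $W=W_{x'}$ we may take $x=x'$, so $x^*$ is unique.

To identify the value, take any $(t,a,b)$ and any $W$. The weighted arithmetic--geometric mean (AM--GM) inequality and Lemma~\ref{reduce}(b) give
\begin{equation}
\label{weak}
e^{-C(W)}\le K_t(W)\le(1-t)\int c^t\,dR_0+t\int c^{t-1}dR_1\le\max_{x'}\Psi(t,a,b,x').
\end{equation}
Now suppose that $x$ and $(t,a,b)$ satisfy the condition in (iii), as $x^*$ and $(t^*,a^*,b^*)$ do by Lemma~\ref{saddle}. With $\tau=\tau(t,a,b)$,
\[
(1-t)M_0+tM_1=(1-t)a^t+tb^{t-1}+t(a^{t-1}-b^{t-1})(\tau x+y).
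\]
Since $\phi_x$ has threshold $\tau$, the point $x$ maximizes $\Psi(t,a,b,\cdot)$. Under $W_x$ we have $dR_1=c\,dR_0$, with $c=b$ almost surely under $G_b^+$ and $c=a$ almost surely under $G_a^-$. Consequently,
\[
\max_{x'}\Psi(t,a,b,x')=(1-t)\int c^t\,dR_0+t\int c^{t-1}dR_1=K(x,t)=e^{-C(W_x)} .
\]
Comparison with \eqref{weak} shows that $W_x$ is optimal, that $(t,a,b)$ attains the infimum in \eqref{Cstar}, and that $C(W_x)=C^*$. This proves (ii) and (iii).

Finally, $\min(r,s)\le r^{1-t^*}s^{t^*}$ gives $P_E\le\prod_iK_{t^*}(W_i)$, and (iv) follows from \eqref{chain}.
\end{proof}

The theorem also tells us when one attack is least favorable in Blackwell's sense.

\begin{corollary}
\label{cor}
Let $\alpha<\ab$. Some attack maximizes $m_W(\lambda)$ for all $\lambda>0$ simultaneously if and only if $\nu(a^*<\Lambda<b^*)=0$. In that case $W_{x^*}$ does so.
\end{corollary}
\begin{proof}
By \eqref{rep}, such an attack minimizes $C$, so its overlap function is $m_{x^*}$. By Lemmas~\ref{fill} and~\ref{reduce}, $\max_Wm_W(\lambda)=\max_xm_x(\lambda)$. Outside $(a^*,b^*)$, the value $m_{x^*}(\lambda)=\min(\lambda,1)$ is maximal. Inside, $m_{x^*}(\lambda)=\ell_{x^*}(\lambda)<\min(\lambda,1)$ is maximal exactly when $x^*$ maximizes $\lambda x+\rho(x)$, that is, when $\phi_{x^*}$ has threshold $\lambda$. This test has one threshold in $(a^*,b^*)$ by Lemma~\ref{saddle}. It has every threshold in that interval if and only if $\Lambda$ puts no mass there.
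\end{proof}

\subsection{Minimization of the Exponent for a Fixed Number of Byzantines}
In the fixed-number model, the reports are in general dependent given the hypothesis, and \eqref{chernoff} does not apply. We show that the exponent is obtained by replacing the arithmetic mean in $\Psi$ with a geometric mean. Let
\begin{gather}
\Gamma(t,a,b,x)=(1-\alpha)\ln J+\alpha[(1-t)\ln M_0+t\ln M_1],\\
\label{Cdag}
C^\dagger=-\inf_{\substack{0<t<1\\ 0<a\le b<\infty}}\ \max_{0\le x\le1}\Gamma(t,a,b,x).
\end{gather}
Write $D(\cdot\|\cdot)$ for the Kullback--Leibler divergence and $d(\cdot\|\cdot)$ for its binary version.

The next lemma bounds $P_E$ from below. Its idea, to tilt the honest and Byzantine distributions until their mixtures agree under the two hypotheses, is that of~\cite{ChenWang}. Our proof needs no finite alphabet.

\begin{lemma}
\label{conv}
In the fixed-number model, let all Byzantines use the threshold attack $(x,G^+,G^-)$, with $G^+$ and $G^-$ mutually singular, and let $y=\rho(x)$. Let $\tilde Q_k$ be distributions with $d\tilde Q_k/dQ_k$ bounded, and let $\tilde x,\tilde y\in[0,1]$ and $\delta\in(0,1)$ satisfy
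\begin{equation}
\label{match}
\tilde Q_1-\tilde Q_0=\delta(G^+-G^-),\qquad(1-\alpha)\delta=\alpha(\tilde x+\tilde y-1).
\end{equation}
Then $\limsup_N[-N^{-1}\ln P_E]\le\max(D_0,D_1)$, where
\[
D_0=(1-\alpha)D(\tilde Q_0\|Q_0)+\alpha\,d(\tilde x\|x),\qquad
D_1=(1-\alpha)D(\tilde Q_1\|Q_1)+\alpha\,d(\tilde y\|y).
\]
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{appB}.
\end{proof}

\begin{lemma}
\label{saddle2}
Let $\alpha<\ab$. Then $C^\dagger>C^*$, and the infimum in \eqref{Cdag} is attained. At any minimizer $(t,a,b)$, we have $a<b$, the inner maximum is attained at a unique $x$, and $\phi_x$ has threshold $\tau(t,a,b)M_1/M_0$. The distributions in \eqref{G} are well defined, and the attack $(x,G_b^+,G_a^-)$ satisfies the hypotheses of Lemma~\ref{conv} for some $\tilde Q_0,\tilde Q_1,\tilde x,\tilde y,\delta$ with $D_0=D_1=C^\dagger$.
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{appC}.
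\end{proof}

\begin{theorem}
\label{th2}
In the model of Section~\ref{model} with a fixed number of Byzantines,
\[
\lim_{N\to\infty}-\frac1N\ln\sup_{W_1,\dots,W_N}P_E=
\begin{cases}0&\text{if }\alpha\ge\ab,\\ C^\dagger&\text{if }\alpha<\ab .\end{cases}
\]
The limit is attained when all Byzantines use the threshold attack constructed in Lemma~\ref{blind} or Lemma~\ref{saddle2}, respectively.
\end{theorem}
\begin{proof}
If $\alpha\ge\ab$, apply Lemma~\ref{conv} to the attack of Lemma~\ref{blind}, with $\tilde Q_k=Q_k$, $(\tilde x,\tilde y)=(x,y)$ and $\delta=\Delta_Q$. Then $D_0=D_1=0$.

Let $\alpha<\ab$. By Lemmas~\ref{conv} and~\ref{saddle2}, the stated attack gives $P_E\ge e^{-NC^\dagger-o(N)}$. For the reverse bound, fix a minimizer $(t,a,b)$ in \eqref{Cdag} and any $W_1,\dots,W_N$. Apply Lemma~\ref{reduce}(b) to the kernel $N^{-1}\sum_iW_i$ to obtain $x$. Let $\PP_k$ be the distribution of the reports under $H_k$, and put
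\[
T=\prod_ic(u_i),\quad A_0=\E_0c^t,\quad A_1=\E_0[c^{t-1}L],\quad\mu_i=\int c^t\,d(B_0W_i).
\]
Maclaurin's inequality~\cite[Theorem~52]{HLP} states that, for positive $\mu_i$, the average of $\prod_{i\in S}\mu_i$ over the sets $S$ of size $n$ is at most $(N^{-1}\sum_i\mu_i)^n$. Hence $\int T^t\,d\PP_0\le A_0^{N-n}M_0^n$. The same argument gives $\int T^{t-1}d\PP_1\le A_1^{N-n}M_1^n$. By H\"older's inequality and $A_0^{1-t}A_1^t\le J$,
\[
P_E\le\int(T^t\,d\PP_0)^{1-t}(T^{t-1}d\PP_1)^t\le J^{N-n}\max_x\,(M_0^{1-t}M_1^t)^n .
\]
The right side does not depend on the attacks and equals $e^{-NC^\dagger+o(N)}$.
\end{proof}

\subsection{Illustrative Examples}
\emph{The two known cases.} Let $z_i=v_i\in\{0,1\}$, with $Q_0(1)=P_f$, $Q_1(1)=P_d$ and $0<P_f<P_d<1$. Then $\ab=1/2$. For $\alpha<1/2$, Lemma~\ref{fill} and \eqref{tau} place the optimal threshold strictly between the two values of $\Lambda=L$. Also, $G_b^+$ and $G_a^-$ are the point masses at $1$ and $0$. Thus $W_{x^*}$ always flips, as in~\cite[Theorem~1]{KHBV}. If instead $z_i$ is the hypothesis, then $\Lambda\in\{0,\infty\}$ and $x^*=\rho(x^*)=1$ for $\alpha<\ab$. Equations \eqref{b} and \eqref{a} then give Huber's pair. The condition of Corollary~\ref{cor} holds in both cases.

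\emph{Four-level reports.} Let $z_i=v_i\in\{1,2,3,4\}$ and $\alpha=1/4$, with
\[
Q_0=(0.4,0.3,0.2,0.1),\qquad Q_1=(0.1,0.2,0.3,0.4).
\]
For $x=y=0.7$, the levels are $a=2/3$ and $b=3/2$. Symmetry gives $t=1/2$, so $\tau=\sqrt{ab}=1$ and Theorem~\ref{th1}(iii) applies. The optimal attack maps $\{1,2\}$ to $4$ and $\{3,4\}$ to $1$, and
\[
C^*=-\tfrac12\ln0.96\approx0.0204 .
\]
The reversal $v\mapsto5-v$ gives about $0.0259$. Sending one of the other three symbols uniformly, as in~\cite{Nadendla}, gives about $0.0473$. Hypothesis-aware Byzantines would give about $0.0013$, so neither known case predicts the optimum. For $\alpha=1/10$, the same attack is optimal, with $b^*=1/a^*=39/16$. Now $\Lambda$ has mass in $(a^*,b^*)$, and no attack is least favorable in Blackwell's sense.

\emph{Always flipping can be suboptimal for a fixed number.} Take the fixed-number model with $z_i=v_i\in\{0,1\}$, $P_d=1/2$, $P_f=10^{-6}$ and $\alpha=1/10$. Suppose that the Byzantines always flip, and let the FC choose $H_1$ when more than $0.1315N$ reports equal $1$. Under $H_1$, the reports are independent fair bits. Under $H_0$, an error requires false alarms at a fraction $0.035-o(1)$ of the honest nodes. The Chernoff bound therefore shows that the exponent is at least
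\[
\min\{d(0.1315\|\tfrac12),\ 0.9\,d(0.035\|10^{-6})\}>0.298 .
\]
Now let the Byzantines always flip a $1$, but flip a $0$ only with probability $1/3$. This is a threshold attack with $x=(1-P_f)/3$ and $y=5/6$. Apply Lemma~\ref{conv} with $\tilde x=\tilde y=1$, $\delta=1/9$, $\tilde Q_0(1)=1/45$ and $\tilde Q_1(1)=2/15$. We get $D_0\approx0.2903$ and $D_1\approx0.2887$, so the exponent is below $0.291$. The optimality of always flipping thus depends on the assumption of independent compromise.

\section{Discussion and Future Work}
Under both compromise models of Section~\ref{model}, a Byzantine needs only one bit of its evidence to attain the worst-case exponent. The bit comes from a likelihood ratio test, and the report is then drawn from one of the two distributions in \eqref{G}. The two models differ in the threshold and the levels. Below $\ab$, a fixed number of Byzantines always leaves the FC a strictly larger exponent than independent compromise does.

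Independent action is essential to these results. With one shared fair coin, the Byzantines could guess the hypothesis together and use the corresponding hypothesis-aware attack. The error probability would then be at least half of its value under that attack. Our results also assume that the FC knows the attacks and that the links are error-free. Noisy links restrict the distributions that a Byzantine can induce at the FC, and we leave the optimal attack in that case open.

\appendices
\section{Proof of Lemma~\ref{saddle}}
\label{appA}
We use the following case of Fan's minimax theorem~\cite{Fan}. If a real function $F(\omega,x)$ is convex in $\omega$ on a convex set, and is continuous and concave in $x\in[0,1]$, then $\inf_\omega\max_xF=\max_x\inf_\omega F$. Put $\kappa(\lambda)=\min(\lambda,1)$.

\emph{Strict concavity.} Since $\rho$ is continuous and concave, so is $x\mapsto m_x(\lambda)=\min(\kappa,\ell_x)$. By \eqref{rep} and dominated convergence, so is $K(\cdot,t)$. Let $x<x'$. For strictness, it suffices to find an interval of $\lambda$ on which $\ell_x$ and $\ell_{x'}$ lie strictly on opposite sides of $\kappa$. Note that $x'>0$, that $\rho(x)\ge1-x>0$, and that $\ell_{x'}-\ell_x$ is affine and strictly increasing in $\lambda$.

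If $\ell_{x'}(1)\ge\ell_x(1)$, let $b'$ be the upper level of $W_{x'}$. Then $\ell_x(b')<\ell_{x'}(b')=1$, and \eqref{strict} gives $\ell_x<1<\ell_{x'}$ just to the right of $b'$. Otherwise, let $a$ be the lower level of $W_x$. Then $\ell_{x'}(a)<\ell_x(a)=a$, and \eqref{strict} gives $\ell_{x'}<\lambda<\ell_x$ just to the left of $a$.

\emph{Saddle point.} The function $K(x,\cdot)$ is convex by \eqref{chernoff}, and $K<1$ because $m_x(1)<1$. Hence $h(t)=\max_xK(x,t)$ is convex, continuous and less than $1$ on $(0,1)$. The likelihood ratio under $W_{1/2}$ is bounded away from $0$ and $\infty$, so $h(t)\ge K(1/2,t)\to1$ at both endpoints. Thus $h$ has a minimizer $t^*$. Fan's theorem gives an $x^*$ with $\inf_tK(x^*,t)=h(t^*)$, and $(x^*,t^*)$ is a saddle point.

\emph{Threshold.} Write $t,a,b$ for $t^*,a^*,b^*$, and let $y^*=\rho(x^*)$. For $x\in[0,1]$ and $0<\epsilon\le1$, put $\ell^\epsilon=(1-\epsilon)\ell_{x^*}+\epsilon\ell_x$. Concavity of $\rho$ gives $\ell^\epsilon\le\ell_{(1-\epsilon)x^*+\epsilon x}$. Since $x^*$ maximizes $K(\cdot,t)$,
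\[
\int_0^\infty\lambda^{t-2}\,\frac{\min(\kappa,\ell^\epsilon)-\min(\kappa,\ell_{x^*})}{\epsilon}\,d\lambda\le0 .
\]
By concavity in $\epsilon$, the integrand increases as $\epsilon\downarrow0$, and it is integrable at $\epsilon=1$. On $(a,b)$, the quotient tends to $\ell_x-\ell_{x^*}$.

Outside $[a,b]$, the quotient tends to $0$. This is clear where $\ell_{x^*}>\kappa$, and by \eqref{strict} only two cases remain. If $x^*=0$ and $\lambda>b$, then $\lambda x+\rho(x)\ge1=\lambda x^*+y^*$. If $y^*=0$ and $\lambda<a$, then $\lambda x+\rho(x)\ge\lambda=\lambda x^*+y^*$. In both cases $\ell^\epsilon\ge\ell_{x^*}\ge\kappa$, so the quotient is zero. Monotone convergence now gives
\begin{equation}
\label{foc}
\int_a^b\lambda^{t-2}[\lambda(x-x^*)+\rho(x)-y^*]\,d\lambda\le0\qquad\text{for all }x\in[0,1].
\end{equation}
If $b=\infty$, then $(x^*,y^*)=(0,1)$, and $x=1$ makes the integral $+\infty$. If $a=0$, then $(x^*,y^*)=(1,0)$, and $x=0$ does the same. Hence $0<a<b<\infty$. Dividing \eqref{foc} by $\int_a^b\lambda^{t-2}d\lambda$ shows that $x^*$ maximizes $\tau(t,a,b)x+\rho(x)$. Thus $\phi_{x^*}$ has threshold $\tau(t,a,b)$.

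\section{Proof of Lemma~\ref{conv}}
\label{appB}
We may assume that $D_0$ and $D_1$ are finite. Since $G^+$ and $G^-$ are mutually singular, $\delta G^+$ and $\delta G^-$ are the positive and negative parts of $\tilde Q_1-\tilde Q_0$. With $G^0=\min(\tilde Q_0,\tilde Q_1)/(1-\delta)$, we have
\[
\tilde Q_0=(1-\delta)G^0+\delta G^-,\qquad\tilde Q_1=(1-\delta)G^0+\delta G^+ .
\]
Here let $\PP_k$ be the joint distribution under $H_k$ of the Byzantine set, the Byzantines' choices between $G^+$ and $G^-$, and the reports. Define $\tilde\PP_k$ in the same way, with $(\tilde Q_k,\tilde x,\tilde y)$ in place of $(Q_k,x,y)$. Under $\tilde\PP_k$, each report can be generated by choosing a label $s\in\{-,0,+\}$ and then drawing from $G^s$.

Put $j_0=\lfloor n\tilde x\rfloor$, $j_1=\lfloor n\tilde y\rfloor$ and $j=j_0+j_1-n$. By \eqref{match}, $j/(N-n)\to\delta$, so $0\le j\le N-n$ for large $N$. Consider the following events.
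\begin{itemize}
\item Under $\tilde\PP_0$: exactly $j_0$ Byzantines have label $+$, and exactly $j$ honest nodes have label $-$.
\item Under $\tilde\PP_1$: exactly $j_1$ Byzantines have label $-$, and exactly $j$ honest nodes have label $+$.
\end{itemize}
Each has probability $e^{-o(N)}$, by the bound $\Pr\{\mathrm{Bin}(r,p)=i\}\ge(r+1)^{-1}e^{-r\,d(i/r\|p)}$. On either event, there are $j_0$ labels $+$ and $j_1$ labels $-$ in total, and by exchangeability their positions are uniform. The reports therefore have the same conditional distribution $\Pi$ in the two cases.

Under $\Pi$, the Bayes rule makes one of its two decisions with probability at least $1/2$. Hence, for some $k$ that may depend on $N$, its error event $\mathcal A_k$ under $H_k$ satisfies $\tilde\PP_k(\mathcal A_k)\ge e^{-o(N)}$. For $\gamma>1$, H\"older's inequality gives
\[
\PP_k(\mathcal A_k)\ge\tilde\PP_k(\mathcal A_k)^{\gamma/(\gamma-1)}\exp\{-\mathsf D_\gamma(\tilde\PP_k\|\PP_k)\},
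\]
where $\mathsf D_\gamma(\tilde P\|P)=(\gamma-1)^{-1}\ln\int(d\tilde P/dP)^\gamma dP$ is the R\'enyi divergence. Given the Byzantine set, the likelihood ratio is a product over the nodes. Hence $\mathsf D_\gamma(\tilde\PP_k\|\PP_k)$ equals $(N-n)\mathsf D_\gamma(\tilde Q_k\|Q_k)$ plus $n$ times the R\'enyi divergence of one Byzantine's choice. The single-node likelihood ratios are bounded, so these divergences tend to the Kullback--Leibler divergences as $\gamma\downarrow1$. Since $P_E\ge P_k\,\PP_k(\mathcal A_k)$, letting $N\to\infty$ and then $\gamma\downarrow1$ proves the lemma.

\section{Proof of Lemma~\ref{saddle2}}
\label{appC}
Write $g(x)=(1-t)\ln M_0+t\ln M_1$. Jensen's inequality gives
\begin{equation}
\label{jensen}
g(x)\ge t(1-t)(x+y-1)\ln(b/a)\ge0,
\end{equation}
and the first inequality is strict if $a<b$ and $0<x<1$. Since $M_1$ is nondecreasing and affine in $y=\rho(x)$, the function $g$ is concave. It is strictly concave if $a<b$.

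\emph{Comparison with $C^*$.} At $(t^*,a^*,b^*)$, the AM--GM inequality gives $\Gamma\le\ln\Psi\le-C^*$ for every $x$. Equality throughout would require $J=M_0=M_1=e^{-C^*}<1$, which contradicts \eqref{jensen}. The maximum over $x$ is attained, so $C^\dagger>C^*$.

\emph{Existence of a minimizer.} The function $r\mapsto(1-t)r^t+t\,r^{t-1}L$ has derivative $t(1-t)r^{t-2}(r-L)$. Its minimum over $[a,b]$ is therefore at $c_{a,b}$, and its minimum over $(0,\infty)$ is $L^t$. Hence
\[
J\ge\E_0L^t\ge1-\Delta_Q>0,\qquad J\ge\max\{(1-t)a^t,\ tb^{t-1}\}.
\]
Also, $g(1/2)\ge t(1-t)\ln(b/a)-\ln2$.

Consider the nonempty set of $(t,a,b)$ on which the continuous function $\max_x\Gamma$ is at most $-C^*$. There, \eqref{jensen} gives $(1-\alpha)\ln J\le-C^*<0$. Mutual absolute continuity implies $\E_0L^t\to1$ as $t\to0$ or $t\to1$, so $t$ stays in a compact subinterval of $(0,1)$. The bounds on $g(1/2)$ and $J\ge1-\Delta_Q$ then keep $b/a$ bounded. Finally, $J<1$ bounds $a$ from above and keeps $b$ away from $0$. The set is thus compact, and a minimizer exists. At any minimizer $a<b$, because $a=b$ gives $J\ge1$.

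\emph{A convex formulation.} Let $\omega=(t,f,f_-,f_+)$, where $0<t<1$, $f_\pm$ are real numbers, and $f$ is a measurable function of the report with $f_-\le f\le f_+$. These $\omega$ form a convex set. With $y=\rho(x)$, define
\begin{align*}
F(\omega,x)={}&(1-\alpha)\Big[(1-t)\ln\int e^{f/(1-t)}dQ_0+t\ln\int e^{-f/t}dQ_1\Big]\\
&+\alpha(1-t)\ln\big(xe^{f_+/(1-t)}+(1-x)e^{f_-/(1-t)}\big)\\
&+\alpha t\ln\big(ye^{-f_-/t}+(1-y)e^{-f_+/t}\big).
\end{align*}
Each of the four terms is a perspective of a log-moment generating functional, so $F$ is convex in $\omega$. Like $g$, it is continuous and concave in $x$.

To a triple $(t,a,b)$, associate $(f,f_-,f_+)=t(1-t)(\ln c_{a,b},\ln a,\ln b)$. With $A_0=\E_0c^t$ and $A_1=\E_0[c^{t-1}L]$, we then have
\begin{equation}
\label{FG}
F(\omega,x)-\Gamma(t,a,b,x)=(1-\alpha)\ln\frac{A_0^{1-t}A_1^t}{(1-t)A_0+tA_1}\le0 .
\end{equation}
Conversely, take any $\omega$. Adding one constant to $f$, $f_-$ and $f_+$ leaves $F$ unchanged, so we may assume that its two integrals are equal. Write $(f,f_-,f_+)=t(1-t)(\ln r,\ln a,\ln b)$, where $a\le r(u)\le b$. The bracket in $F$ is then $\ln\E_0[(1-t)r^t+t\,r^{t-1}L]\ge\ln J$. Hence $F(\omega,x)\ge\Gamma(t,a,b,x)$ for all $x$. We conclude that $\inf_\omega\max_xF=-C^\dagger$.

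Now fix a minimizer $(t,a,b)$ in \eqref{Cdag} and its associated $\omega$. Equality must hold in \eqref{FG}, so $A_0=A_1=J$ and $\max_xF(\omega,x)=-C^\dagger$. Fan's theorem gives an $x$ with $\inf_{\omega'}F(\omega',x)=-C^\dagger$. It follows that $\omega$ minimizes $F(\cdot,x)$ and that $x$ is the unique maximizer of $g$.

The point $(x,y)$ thus maximizes $(1-t)\ln M_0+t\ln M_1$ over the convex set of all operating points. It therefore maximizes the linearization of this function at $(x,y)$. The two partial derivatives are positive and have ratio $\tau(t,a,b)M_1/M_0$, so $\phi_x$ has that threshold.

\emph{The tilted distributions.} Put
\[
d\tilde Q_0=\frac{c^t}{J}\,dQ_0,\quad d\tilde Q_1=\frac{c^{t-1}}{J}\,dQ_1,\quad
\tilde x=\frac{xb^t}{M_0},\quad\tilde y=\frac{ya^{t-1}}{M_1}.
\]
The densities are bounded, and
\begin{equation}
\label{diff}
d\tilde Q_1-d\tilde Q_0=J^{-1}\big[b^{t-1}(L-b)^+-a^{t-1}(a-L)^+\big]\,dQ_0 .
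\end{equation}
Let $\delta$ be the common mass of the positive and negative parts. Then $\delta<1$, because $\tilde Q_0$ and $\tilde Q_1$ are mutually absolutely continuous.

We use two stationarity conditions at $\omega$. Differentiation under the integrals is allowed because $f$ is bounded. First, multiply $(f,f_-,f_+)$ by a scalar and differentiate at $1$. This gives
\begin{equation}
\label{scale}
(1-\alpha)\int f\,d(\tilde Q_0-\tilde Q_1)+\alpha(\tilde x+\tilde y-1)(f_+-f_-)=0 .
\end{equation}
Since $f=f_+$ on $\{L>b\}$ and $f=f_-$ on $\{L<a\}$, the integral equals $-\delta(f_+-f_-)$ by \eqref{diff}. Hence $(1-\alpha)\delta=\alpha(\tilde x+\tilde y-1)$.

To see that $\delta>0$, note that $\tilde x\ge x$, with equality only if $x\in\{0,1\}$, and that the same holds for $\tilde y$ and $y$. Since $x+y\ge1$, the equality $\delta=0$ would force $(x,y)$ to be $(0,1)$ or $(1,0)$. At these points $g=0$, whereas $g(1/2)>0$ by \eqref{jensen}. This contradicts the choice of $x$. Thus $\delta>0$, and \eqref{diff} shows that $G_b^+$ and $G_a^-$ are well defined and that \eqref{match} holds.

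Second, differentiate $F$ in $t$ with $(f,f_-,f_+)$ fixed. We have
\begin{align*}
\frac{\partial}{\partial t}\Big[(1-t)\ln\int e^{f/(1-t)}dQ_0\Big]&=\frac{1}{1-t}\int f\,d\tilde Q_0-\ln A_0=D(\tilde Q_0\|Q_0),\\
\frac{\partial}{\partial t}\Big[t\ln\int e^{-f/t}dQ_1\Big]&=\frac1t\int f\,d\tilde Q_1+\ln A_1=-D(\tilde Q_1\|Q_1).
\end{align*}
The same identities hold for the two Bernoulli terms, with $d(\tilde x\|x)$ and $d(\tilde y\|y)$. Stationarity therefore gives $D_0=D_1$. These identities also show that $F(\omega,x)+(1-t)D_0+tD_1$ equals the left side of \eqref{scale}, which is zero. Hence $D_0=D_1=-F(\omega,x)=C^\dagger$.

\end{document}
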